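# Invariant tori and small divisors in the Lyapunov recursion for quadratic-exponential functional rates of linear quantum stochastic systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Vladimirov and Petersen compute the growth rate of a quadratic-exponential functional for a stable open quantum harmonic oscillator from an infinite sequence of Lyapunov equations, whose solutions are all assumed to be nonsingular. Keeping their other hypotheses, we ask when this assumption holds and whether it survives a perturbation of the oscillator.

Two steps of the recursion extend to an analytic isospectral map. For a generic oscillator with $n\ge4$ variables, this map is a translation on a torus of dimension $n(n-2)/2$. Such an oscillator is a limit of oscillators for which the recursion breaks down if and only if a certain Pfaffian vanishes somewhere on its torus. Breakdown is impossible for one mode and is always confined to a null set. For every even $n\ge4$, however, it is dense in an explicit nonempty open set, and absent from another.

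The random series used to represent the rate converges for almost every oscillator. With nondegenerate noise, it diverges on a residual subset of the first open set, although no breakdown occurs on that subset. For a resonant parametric amplifier with two equally damped but unequally weighted modes, we solve the recursion in elliptic functions and show that it breaks down for a dense set of pump strengths.

## Abbreviations

| | |
|---|---|
| ALE | algebraic Lyapunov equation |
| OQHO | open quantum harmonic oscillator |
| QEF | quadratic-exponential functional |

## 1. Introduction

The quadratic-exponential functional (QEF) is a risk-sensitive cost which controls the tail probabilities and robustness of an open quantum harmonic oscillator (OQHO) [2]. Its growth rate has a frequency-domain formula [3] involving an entire function of the Fourier transform $\Psi$ of the commutator kernel.

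Vladimirov and Petersen [1] converted this formula to state space. Their "system transposition" technique factorises all powers of $\Psi$ through a recurrent sequence of algebraic Lyapunov equations (ALEs). The rate is then represented by a series of quadratic forms in classical Gaussian processes. The technique was later adapted to coherent feedback control [4].

Each step inverts the solution of an ALE. The odd-numbered solutions are definite, but the even-numbered ones are antisymmetric, and their nonsingularity is a hypothesis in [1]. This amounts to infinitely many conditions on a system whose parameters are known only approximately. We therefore ask:

*For which oscillators does the recursion continue indefinitely, and for which is this property stable under perturbation?*

We know of no earlier study of this question. Our answer starts from the observation that system transposition is a refactorisation of a quadratic matrix polynomial. Moser and Veselov [5] linearised maps of this kind on Jacobian and Prym varieties, and Deift, Li and Tomei [6] treated them as loop group factorisations. Borodin and Duits [7] and Berggren and Borodin [8] used this mechanism to factorise powers of the transfer matrices of dimer models. The idea of linearisation belongs to those works, and we use the spectral correspondence in Beauville's form [9].

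In the dimer models, the required factorisations exist. Here $i\Psi$ is indefinite, and existence is the issue. We prove that orbits are typically dense in the real invariant tori. This gives an exact perturbation criterion for generic oscillators, complemented by an explicit sign test. It also shows that the almost sure convergence of the series in [1, Section 6] does not follow from nonsingularity alone. None of this affects the frequency-domain formula for the rate.

Section 2 recalls the recursion, and Section 3 extends it to an isospectral map. Section 4 describes the invariant tori. Section 5 locates the oscillators for which breakdown occurs. Section 6 treats the random series, Section 7 solves the parametric amplifier, and Section 8 concludes.

## 2. Open quantum harmonic oscillators and the Lyapunov recursion

An OQHO with an even number $n$ of variables, driven by $m$ quantum Wiener processes, satisfies
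$$
\mathrm dX=AX\,\mathrm dt+B\,\mathrm dW,\qquad [X,X^{\rm T}]=2i\Theta,\qquad A\Theta+\Theta A^{\rm T}+\mho=0 .
$$
Here $\mho:=BJB^{\rm T}$, $J:=\mathbf J\otimes I_{m/2}$ and $\mathbf J:=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$.

As in [1], we assume throughout that $A$ is Hurwitz and that the real antisymmetric matrices $\Theta$, $\mho$ are nonsingular. Such pairs $(A,\Theta)$ form an open set $\mathcal O$ in a real vector space, and we call them *oscillators*. Each is physically realisable with any $B$ satisfying $BJB^{\rm T}=\mho$ [12]. "Almost every" refers to Lebesgue measure on $\mathcal O$.

For a real rational matrix $G$, let $G^\sim(s):=G(-s)^{\rm T}$. Put
$$
E(s):=(sI-A)^{-1},\qquad \Psi:=E\mho E^\sim,\qquad \mathcal L_A(U):=\int_0^\infty e^{tA}Ue^{tA^{\rm T}}\mathrm dt .
$$
For $V=\mathcal L_A(U)$, the transposition identity [1, Lemma 2] reads
$$
EUE^\sim=EV+VE^\sim=VE^\sim V^{-1}UV^{-1}EV, \tag{1}
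$$
where only the second equality needs $\det V\ne0$.

The recursion of [1] starts from $U_0=\mho$, $\beta_0=I$ and proceeds as
$$
\gamma_j=\mathcal L_A(U_j),\quad \alpha_{j+1}=\gamma_j\beta_j,\quad U_{j+1}=\gamma_j\beta_j\gamma_j,\quad \beta_{j+1}=\gamma_j^{-1}U_j\gamma_j^{-1}. \tag{2}
$$
Thus $\gamma_0=\Theta$, and the last equation is equivalent to
$$
\mathcal L_{A^{\rm T}}(\beta_{j+1})=\gamma_j^{-1}. \tag{3}
$$
As long as the matrices are defined, they satisfy [1, Lemma 3]
$$
\beta_j^{\rm T}=(-1)^j\beta_j,\qquad \gamma_j^{\rm T}=-(-1)^j\gamma_j,\qquad (-1)^r\beta_{2r}\succ0 . \tag{4}
$$
Hence $\gamma_{2r+1}$ is definite whenever $\gamma_{2r}$ is nonsingular. We say that the recursion *breaks down* if some $\gamma_{2r}$ is singular, and denote the set of such oscillators by $\mathcal B$.

In the absence of breakdown, let $S:=\sqrt{BB^{\rm T}-i\mho}$. Let $\omega=\omega_1+i\omega_2$, where $\omega_1,\omega_2$ are independent standard Wiener processes in $\mathbb R^n$. Define stationary complex Gaussian processes by
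$$
\mathrm dz_0=Az_0\,\mathrm dt+S\,\mathrm d\omega,\qquad \dot z_j=Az_j+\alpha_jz_{j-1},\quad j\ge1 .
$$
In [1, Theorem 3], the QEF rate at risk sensitivity $\theta$ is expressed through exponential moments of time integrals of
$$
Q_\theta=\sum_{j=0}^\infty\frac{(2\theta)^j}{(j+1)!}\,q_j,\qquad q_j:=(-i)^jz_j^*\beta_jz_j . \tag{5}
$$
In the notation of that paper, $z_j=\xi_j+i\eta_j$.

## 3. An isospectral extension of the recursion

Let $\mathcal V$ be the space of real $n\times n$ polynomials
$$
L(s)=K_2s^2+K_1s+K_0,\qquad L^\sim=-L .
$$
The matrices $K_0,K_2$ are antisymmetric, $K_1$ is symmetric, and $L(i\lambda)$ is skew Hermitian for real $\lambda$. Let $\mathcal P\subset\mathcal V$ be the open set on which $K_2$ and all the $L(i\lambda)$ are nonsingular.

For $L\in\mathcal P$, the strictly proper function $L^{-1}$ has McMillan degree $\deg\det L=2n$. Therefore
$$
L^{-1}=Z-Z^\sim,
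$$
where the stable part $Z$ has McMillan degree exactly $n$. Define
$$
\Theta(L):=\frac1{2\pi}\int_{\mathbb R}L(i\lambda)^{-1}\mathrm d\lambda=\lim_{s\to\infty}sZ(s),\qquad p(L):=\operatorname{Pf}\Theta(L)\operatorname{Pf}K_2 ,
$$
where $\operatorname{Pf}$ is the Pfaffian. The function $p$ is real analytic on $\mathcal P$ and invariant under orthogonal conjugation.

**Lemma 1.** *The map $(A,\Theta)\mapsto\Psi^{-1}$ is an analytic diffeomorphism of $\mathcal O$ onto $\{L\in\mathcal P:p(L)\neq0\}$, and*
$$
p(\Psi^{-1})=\operatorname{Pf}\Theta/\operatorname{Pf}\mho .
$$
*Moreover, $p(L)=0$ if and only if, for some nonzero $x\in\mathbb C^n$, the function $L^{-1}x$ is holomorphic in the left or in the right half-plane.* □

*Proof.* For $L=\Psi^{-1}$, we have $K_2=-\mho^{-1}$, and (1) gives $Z=E\Theta$. This proves the formula for $p$. It also shows that $(A,\Theta)$ is recovered analytically from the first two coefficients of $Z$ at infinity.

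For any $L\in\mathcal P$, take a minimal realisation $Z=c_0(sI-a_0)^{-1}b_0$. All three matrices are square, and $\Theta(L)=c_0b_0$. If this product is nonsingular, we may take $c_0=I$. Then (1) identifies $L$ with the oscillator $(a_0,b_0)$.

By minimality, $b_0$ is singular exactly when $Zx\equiv0$ for some $x\ne0$. Likewise, $c_0$ is singular exactly when $Z^\sim x\equiv0$ for some $x\neq0$. ∎

We henceforth regard $\mathcal O$ as a subset of $\mathcal P$. For $L\in\mathcal P$ and $0\le t\le1$, spectral factorisation [13] provides a unique real quadratic polynomial $N$ such that
$$
NN^\sim=(1-t)(1-s^2)^2I-tL^2, \tag{6}
$$
$\det N$ has no zeros in the closed right half-plane, and the leading coefficient $N_2$ is symmetric positive definite. Put
$$
T_tL:=N^{-1}LN,\qquad T:=T_1,\qquad \check T_tL:=(T_t(L^{\rm T}))^{\rm T}.
$$
Thus $\check T_tL=\check NL\check N^{-1}$, where $\check N$ has the same properties as $N$, except that $\check N^\sim\check N$ equals the right-hand side of (6).

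**Lemma 2.** *The function $T_tL$ belongs to $\mathcal P$, has the same leading coefficient as $L$, and is analytic in $(t,L)$. The map $T_0$ is the identity, and $T$ is a diffeomorphism of $\mathcal P$ with inverse $\check T_1$. These maps commute with orthogonal conjugation.* □

*Proof.* Since $NN^\sim$ commutes with $L$,
$$
N^{-1}LN=N^\sim L(N^\sim)^{-1}. \tag{7}
$$
The two sides have no poles in the closed right and left half-planes, respectively. Hence $T_tL$ is a polynomial, and (7) gives $(T_tL)^\sim=-T_tL$. Its leading coefficient is $K_2$, because $N_2$ is a function of $K_2^2$.

For analyticity, consider $N\mapsto NN^\sim$ on quadratic polynomials with symmetric leading coefficient. Its target, the space of polynomials $P=P^\sim$ of degree at most four, has the same dimension. Suppose $YN^\sim+NY^\sim=0$. Then $N^{-1}Y=-(N^{-1}Y)^\sim$ is entire and bounded, so it is a constant antisymmetric matrix $\Omega$. The symmetry of $N_2\Omega$ gives $N_2\Omega+\Omega N_2=0$, whence $\Omega=0$. The inverse function theorem applies.

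At $t=0$, we have $N=(s+1)^2I$. At $t=1$, we have $N^\sim N=-(TL)^2$, so $\check T_1TL=L$. Transposition gives the other inverse relation. The last assertion follows from the uniqueness of $N$. ∎

Let $\mathcal I(L)\subset\mathcal P$ consist of the elements of $\mathcal V$ with the same characteristic polynomial $\det(wI-L(s))$ as $L$. The spectrum of $L(i\lambda)$ determines its singular values, so $\mathcal I(L)$ is compact.

Denote by $\mathcal T(L)$ the connected component of $L$ in $\mathcal I(L)/O(n)$. By Lemma 2, it is invariant under $T_t$ and $\check T_t$. The numbers
$$
p_r:=p(T^rL),\qquad r\ge0,
$$
are defined for every oscillator, whether or not (2) breaks down.

**Theorem 1.** *Let $L\in\mathcal O$, and suppose $\gamma_j$ is nonsingular for $j<2r$. There is a real matrix $\sigma_r$ with $\sigma_r^{\rm T}\sigma_r=(-1)^r\beta_{2r}$ such that the stable part of $(T^rL)^{-1}$ is*
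$$
Z_r=(sI-A_r)^{-1}\Theta_r,\qquad A_r:=\sigma_rA\sigma_r^{-1},\qquad \Theta_r:=(-1)^r\sigma_r\gamma_{2r}\sigma_r^{\rm T}.
$$
*Furthermore,*
$$
(-1)^r\sigma_rU_{2r}\sigma_r^{\rm T}=\mho,\qquad p_r=\frac{\operatorname{Pf}\Theta_r}{\operatorname{Pf}\mho}=\frac{\operatorname{Pf}\gamma_{2r}}{\operatorname{Pf}U_{2r}} . \tag{8}
$$
*In particular, $L\in\mathcal B$ if and only if $p_r=0$ for some $r$.* □

*Proof.* Put $\Psi_j:=EU_jE^\sim\beta_j$ and $R_j:=E\alpha_{j+1}$. If $\gamma_j$ is nonsingular, (1) gives $\Psi_j=\gamma_jE^\sim\beta_{j+1}R_j$. By (2) and (4),
$$
R_j\Psi_j=\Psi_{j+1}R_j,\qquad \beta_j\Psi_j=-R_j^\sim\beta_{j+1}R_j . \tag{9}
$$
Two such steps give
$$
\beta_j\Psi_j^2=(R_{j+1}R_j)^\sim\beta_{j+2}R_{j+1}R_j. \tag{10}
$$

We prove $(T^rL)^{-1}=\sigma_r\Psi_{2r}\sigma_r^{-1}$ by induction, starting from $\sigma_0=I$. Given this equality and $\det\gamma_{2r}\ne0$, choose $\sigma_{r+1}$ with $\sigma_{r+1}^{\rm T}\sigma_{r+1}=(-1)^{r+1}\beta_{2r+2}$. Define
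$$
N_{(r)}^{-1}:=\sigma_{r+1}R_{2r+1}R_{2r}\sigma_r^{-1}. \tag{11}
$$
Then $N_{(r)}$ is a quadratic polynomial whose determinant is a nonzero multiple of $\det(sI-A)^2$. By (10), $N_{(r)}N_{(r)}^\sim=-(T^rL)^2$.

The orthogonal freedom in $\sigma_{r+1}$ makes the leading coefficient of $N_{(r)}$ positive definite. It is then the factor (6) for $T^rL$ at $t=1$, and the first relation in (9) completes the induction.

The formula for $Z_r$ follows from (1). The relations (8) follow because $T$ preserves $K_2=-\mho^{-1}$. ∎

## 4. Invariant tori and density of orbits

We use the one-parameter family
$$
L_c(s):=L(s)-csI,\qquad \det L_c(s)=:f(c,s^2).
$$
Call $L\in\mathcal V$ *generic* if both of the following hold:

- $K_0$ and $K_2$ have simple spectra, and hence are nonsingular.
- The discriminant of $f(c,\cdot)$ is a nonzero polynomial in $c$ with only simple zeros.

Genericity is shared by all the $L_c$.

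**Lemma 3.** *For $n\ge4$, the nongeneric elements of $\mathcal V$ lie in an algebraic hypersurface.* □

*Proof.* We work in the open subset of $\mathcal V\otimes\mathbb C$ where $\det K_0\det K_2\ne0$. For fixed $s\neq0$, the evaluation $L\mapsto L(s)$ is onto $\mathbb C^{n\times n}$. Matrices of corank at least two have codimension four. Hence, outside a set of codimension at least three, $\operatorname{adj}L(s)\ne0$ for all $s$.

We claim that at such an $L$, the map $L\mapsto\det L$ is a submersion into the even polynomials of degree at most $2n$. The image of its derivative contains $\det L$. Every linear functional annihilating $\det L$ has the form
$$
g\mapsto\operatorname{res}(qg/\det L),
$$
where $q$ is an odd polynomial of degree less than $2n$, and $\operatorname{res}$ is the coefficient of $1/s$ at infinity. Indeed, distinct $q$ give distinct functionals, and both spaces have dimension $n$.

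If this functional annihilates the image, then
$$
\operatorname{res}\big(q\operatorname{Tr}(L^{-1}Y)\big)=0
$$
for all $Y=-Y^\sim$ of degree at most two. The same holds for $Y=Y^\sim$, since the function in brackets is then even. Thus the strictly proper part $R$ of $qL^{-1}$ is $O(s^{-4})$. The polynomial $LR$ tends to zero at infinity, so $R=0$. Since $\operatorname{adj}L$ has no zeros, $\det L$ divides $q$. Hence $q=0$, proving the claim.

Let $\delta(L)$ be the discriminant of $f(0,\cdot)$. The universal discriminant is irreducible, so the claim shows that $\{\delta=0,\ \mathrm d\delta=0\}$ has codimension at least two in our open set. Therefore $\delta\not\equiv0$, and every repeated irreducible factor of $\delta$ divides $\det K_0\det K_2$.

Such factors are unchanged by $L\mapsto L_c$. By Gauss's lemma, $\delta(L_c)$ is squarefree in $c$ over the field of rational functions of $L$. It thus has simple zeros for $L$ outside a hypersurface. The conditions on $K_0,K_2$ exclude a further hypersurface. ∎

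The deformation $L_c$ is useful because it changes the dynamics while keeping the spectral curve fixed up to isomorphism.

**Theorem 2.** *Let $n\ge4$, and let $L\in\mathcal P$ be generic. Then $\mathcal T(L)$ is homeomorphic to a torus of dimension $n(n-2)/2$, on which $T$ acts by translation. Let $\Delta$ be the largest real interval containing $0$ on which $L_c\in\mathcal P$. Then:*

*(a) For all but countably many $c\in\Delta$, every forward and every backward orbit in $\mathcal T(L_c)$ is dense.*

*(b) If $p$ has a zero on $\mathcal T(L)$, it has a zero on $\mathcal T(L_c)$ for every $c\in\Delta$.* □

*Proof.* **The spectral curve.** Let $\mathcal C$ be the curve $\det(wI-L(s))=0$, completed using the coordinates $(1/s,w/s^2)$ at infinity. It is smooth over $s=0,\infty$, because $K_0,K_2$ have simple spectra.

Elsewhere, its equation is $f(c,s^2)=0$, with $c=w/s$. At a simple zero of the discriminant, exactly two roots of $f(c,\cdot)$ meet, at a smooth point with simple ramification. Thus $\mathcal C$ is smooth.

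Any two components would intersect, since their resultant is a section of a line bundle of positive degree on $\mathbb P^1$. Hence $\mathcal C$ is connected. Its genus is $g=(n-1)^2$ [9].

We use the following form of the spectral correspondence [9, Section 1, Theorem 1.4]. Let $L'$ be a quadratic matrix polynomial with the smooth spectral curve $\mathcal C$. Then
$$
\mathcal N(L'):=\operatorname{coker}(wI-L')
$$
is a line bundle of fixed degree on $\mathcal C$, depending algebraically on $L'$. Its direct image on $\mathbb P^1$ is the trivial bundle of rank $n$, on which $w$ acts as $L'$. Two polynomials give isomorphic bundles exactly when they are conjugate by a constant matrix.

Conjugate elements of $\mathcal V$ are orthogonally conjugate. Indeed, the conjugating matrix $G$ can be taken real. The symmetries of the coefficients make $G^{\rm T}G$ commute with them, and the polar decomposition of $G$ applies. Therefore $\mathcal N$ embeds the compact space $\mathcal I(L)/O(n)$ in $\operatorname{Pic}\mathcal C$.

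**The real Prym group.** The involution $\iota(s,w):=(-s,-w)$ preserves $\mathcal C$. It has no fixed points there, since $K_0,K_2$ are nonsingular. By the Riemann–Hurwitz formula, the $\iota$-anti-invariant holomorphic differentials form a space of dimension $(g-1)/2=n(n-2)/2$.

Let $H\subset\operatorname{Jac}\mathcal C$ be the compact group of classes $x$ which are fixed by complex conjugation and satisfy $x+\iota^*x=0$. Its Lie algebra is a real form of the dual of that space. Its identity component $H^0$ is therefore a torus of dimension $n(n-2)/2$.

For $L'\in\mathcal I(L)$, the bundle $\mathcal N(L')$ is real, and $\iota^*\mathcal N(L')\cong\mathcal N(L'^{\rm T})$. The matrix $\operatorname{adj}(wI-L')$ vanishes nowhere on $\mathcal C$. It pairs these two bundles perfectly, with values in the pull-back of the line bundle of degree $2n-2$ on $\mathbb P^1$. Hence $\mathcal N(\mathcal I(L))$ lies in one coset of $H$.

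**The translation.** For $c\in\Delta$, write the zero divisor of $w-cs$ as $D_+(c)+D_-(c)$, with the two parts lying over the right and left half-planes. Each part is real and has degree $n$, and $\iota$ interchanges them.

Let $N$ be the factor (6) for $L'\in\mathcal I(L)$ at $t=1$. By (7), $N$ and $N^\sim$ induce maps
$$
\mathcal N(TL')\to\mathcal N(L')(2),\qquad \mathcal N(L')\to\mathcal N(TL')(2).
$$
Here $(2)$ denotes the twist by the pull-back of the bundle of degree two, whose class is $D_+(0)+D_-(0)$.

The product of these maps is $-w^2$. The first can vanish only over the left half-plane, and the second only over the right half-plane. The first therefore has divisor $2D_-(0)$, which gives
$$
\mathcal N(TL')\cong\mathcal N(L')\big(D_+(0)-D_-(0)\big).
$$

The shift $L'\mapsto L'_c$ identifies $\mathcal I(L)$ with $\mathcal I(L_c)$. It replaces $w$ by $w-cs$ and leaves the bundles unchanged. Under this identification, $T$ acts on $\mathcal I(L_c)$ as translation by
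$$
v(c):=[D_+(c)-D_-(c)] .
$$
This class is analytic in $c$. The homotopy $T_t$ shows that $v(c)\in H^0$.

**Absence of identical resonances.** Suppose a nontrivial character of $H^0$ is constant on $v(\Delta)$. Differentiating the Abel map gives a nonzero anti-invariant holomorphic differential $\eta$ such that
$$
\sum_{j=1}^n\frac{\eta}{\mathrm dc}(P_j(c))\equiv0 \tag{12}
$$
near a regular value of $c$, where $D_+(c)=P_1(c)+\dots+P_n(c)$.

Represent $P_j$ and $\iota P_j$ by the vectors $e_j$ and $-e_j$ of $\mathbb C^n$. The monodromy of $c:\mathcal C\to\mathbb P^1$ then acts by signed permutations, as is usual for such double covers; compare [10]. The space of constant linear relations between the summands of (12) is invariant under this action.

By genericity, the monodromy group is generated by reflections $e_j\leftrightarrow\pm e_k$ with $j\neq k$. By connectedness, it is transitive on the $2n$ vectors $\pm e_j$. Choose generators whose pairs $\{j,k\}$ form a spanning tree. After changing the signs of some basis vectors, these generate the ordinary symmetric group.

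The only proper nonzero subspaces invariant under that group are the line through $(1,\dots,1)$ and its orthogonal complement. Transitivity requires a further generator $e_j\leftrightarrow-e_k$, which preserves neither, since $n\ge3$. The representation is thus irreducible.

The nonzero relation (12) now forces every summand to vanish. Hence $\eta=0$, a contradiction.

**Completion of the proof.** For each nontrivial character $\psi$, the analytic equation $\psi(v(c))=1$ has at most countably many solutions. By Kronecker's theorem, the positive multiples of $v(c)$, and also the negative ones, are dense in $H^0$ for all but countably many $c$.

The compact set $\mathcal N(\mathcal I(L))$ is invariant under every $v(c)$, and so under $H^0$. It is therefore a finite union of cosets of $H^0$. This proves the first assertion and (a).

For (b), identify $x\in\mathbb C^n$ with a global section of $\mathcal N(L')$. Then $(L'_c)^{-1}x$ corresponds to $x/(w-cs)$. By Lemma 1, $p(L'_c)=0$ exactly when one of the two bundles $\mathcal N(L')(-D_\pm(c))$ has a nonzero section.

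The divisor $D_\pm(c)-D_\pm(0)$ is real, and its sum with its image under $\iota$ is the divisor of $(w-cs)/w$. Its class thus lies in $H$, and by continuity in $H^0$. Translation by this class, with the appropriate sign, carries a zero of $L'\mapsto p(L')$ to a zero of $L'\mapsto p(L'_c)$ on the same torus. ∎

## 5. Robust and fragile oscillators

Call an oscillator $L$ *robust* if $p$ has no zeros on $\mathcal T(L)$, and *fragile* otherwise. These terms refer to the recursion, not to the performance of the system. Denote the two classes by $\mathcal R$ and $\mathcal F$. Their definition involves no iteration.

**Theorem 3.**

*(a) The sets $\mathcal R,\mathcal F$ are semialgebraic, $\mathcal R$ is open, and $\mathcal B\subset\mathcal F$. Every robust oscillator satisfies $\inf_r|p_r|>0$.*

*(b) For almost every oscillator, there is a constant $C$ such that*
$$
|p_r|\ge e^{-C(r+1)},\qquad r\ge0. \tag{13}
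$$
*In particular, $\mathcal B$ has measure zero.*

*(c) For $n\ge4$, a generic oscillator belongs to the closure of $\mathcal B$ if and only if it is fragile. Almost every fragile oscillator satisfies $\liminf_r|p_r|=0$.*

*(d) For $n\ge4$, there is a residual subset of the interior of $\mathcal F$ on which no breakdown occurs, but*
$$
|p_r|<e^{-r^2}\quad\text{for infinitely many }r. \tag{14}
$$
□

*Proof.* (a) The orbit of $L$ stays in the compact set $\mathcal T(L)$. Together with Theorem 1, this proves the inclusion and the lower bound.

Let fragile oscillators $L^{(k)}$ converge to $L\in\mathcal O$. The compact connected sets $\mathcal T(L^{(k)})$ are uniformly bounded, so a subsequence converges in the Hausdorff metric. The limit is a connected subset of $\mathcal I(L)/O(n)$ containing $L$ and a zero of $p$. Thus $L$ is fragile, and $\mathcal R$ is open.

By Lemma 1, $\{p=0\}$ is the complement in $\mathcal P$ of a rational image of a semialgebraic set. Apply Hardt's theorem [14, Theorem 9.3.2] to the characteristic polynomial map on $\mathcal P$. Over each member of a finite semialgebraic partition of its image, this map has a semialgebraic trivialisation compatible with $\{p=0\}$.

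Hence the union of the fibre components meeting $\{p=0\}$ is semialgebraic. Its intersection with $\mathcal O$ is $\mathcal F$, because $O(n)$ preserves $p$ and permutes the finitely many components of each fibre.

(b) Fix a connected component of $\mathcal P$ meeting $\mathcal O$. Let $\mathcal K$ be its compact subset on which all singular values of $L(i\lambda)/(1+\lambda^2)$, $\lambda\in\mathbb R$, lie in $[1/k,k]$. These sets exhaust the component as $k\to\infty$, and they are invariant under $T^{\pm1}$.

The analytic function $p$ is not identically zero on the component. The standard sublevel estimate, which follows from Weierstrass preparation, gives
$$
\operatorname{vol}\{L\in\mathcal K:|p(L)|\le\epsilon\}\le C_0\epsilon^b
$$
for some $b>0$. Let $C_1\ge1$ bound the absolute value of the Jacobian determinant of $T^{-1}$ on $\mathcal K$. Then
$$
\operatorname{vol}\{L\in\mathcal K:|p_r|\le\epsilon\}\le C_0C_1^r\epsilon^b .
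$$
In particular, each set $\{p_r=0\}\cap\mathcal K$ is null. Taking $\epsilon=(2C_1)^{-r/b}$ and applying the Borel–Cantelli lemma proves (13).

(c) By (a), an oscillator in the closure of $\mathcal B$ is fragile. Conversely, let $L$ be generic and fragile. Choose an arbitrarily small $c$ as in Theorem 2(a). By Theorem 2(b), $p$ vanishes at a point of $\mathcal T(L_c)$, whose backward orbit accumulates at $L_c$.

After orthogonal conjugation, we obtain polynomials arbitrarily close to $L$ with $p_r=0$ for arbitrarily large $r$. They are oscillators because $\mathcal O$ is open, and so they belong to $\mathcal B$.

The generic fragile oscillators with $\liminf|p_r|>0$ form a Borel set. By Theorem 2(a), it meets each line $\{L_c\}$ in a countable set. Fubini's theorem and Lemma 3 finish the proof of (c).

(d) By the preceding argument and Lemma 3, each open set $\bigcup_{r\ge k}\{|p_r|<e^{-r^2}\}$ is dense in the interior of $\mathcal F$. Their intersection is residual there. The set $\mathcal B$ is meagre, being a countable union of relatively closed null sets. ∎

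The next theorem shows that both alternatives occur. Its sign test uses a finite-rank version of the mod 2 spectral flow for skew-adjoint operators [11], which we prove directly.

**Theorem 4.** *Every one-mode oscillator ($n=2$) is robust. Every oscillator satisfying*
$$
\operatorname{Pf}\Theta\,\operatorname{Pf}\mho<0 \tag{15}
$$
*is fragile. For every even $n\ge4$, both $\mathcal R$ and the open set (15) are nonempty, and $\mathcal B$ is dense in the latter.* □

*Proof.* **One mode.** Write $L=(k_0-k_2s^2)\mathbf J+sK_1\in\mathcal P$. The function $\det L(i\lambda)$ is real, even and nowhere zero, and
$$
\Theta(L)=-\frac{\mathbf J}{2\pi}\int_{\mathbb R}\frac{k_0+k_2\lambda^2}{\det L(i\lambda)}\,\mathrm d\lambda .
$$
This matrix is nonsingular if $k_0k_2>0$. The sign of $k_0k_2$ is constant on $\mathcal T(L)$. For an oscillator, $k_0=k_2\det A$, so the sign is positive.

**The sign test.** Let $\mathsf W(G)$ be the Wiener–Hopf operator on $L^2(\mathbb R_+,\mathbb R^n)$ with a proper rational symbol $G$ having no imaginary poles. If $G_1,G_2$ are stable, then
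$$
\mathsf W(G_1^\sim GG_2)=\mathsf W(G_1)^*\mathsf W(G)\mathsf W(G_2). \tag{16}
$$
Put $G:=(s+1)E$ and $\Phi:=(1-s^2)\Psi=G\mho G^\sim$. Both $G$ and $G^{-1}$ are proper and stable. Hence
$$
\mathsf a:=\mathsf W(\Phi^{-1})=(\mathsf W(G)^*)^{-1}\mho^{-1}\mathsf W(G)^{-1}
$$
is invertible and skew-adjoint.

Define $O:\mathbb R^n\to L^2(\mathbb R_+,\mathbb R^n)$ by $(Ox)(u):=(A+I)e^{uA}x$. Splitting the intermediate time in the convolution $G\mho G^\sim$ into its positive and negative parts gives
$$
\mathsf W(\Phi)=\mathsf a^{-1}+O\Theta O^* .
$$
Also, $\mathsf W(G)^{-1}Ox$ is the function $e^{-u}(A+I)x$. Therefore
$$
O^*\mathsf aO=(A+I)^{\rm T}(2\mho)^{-1}(A+I).
$$

For $0\le t\le1$, put $\Phi_t:=(1-t)\Phi-t\Phi^{-1}$. Then
$$
\mathsf W(\Phi_t)=Y_t+(1-t)O\Theta O^*,\qquad Y_t:=\mathsf a^{-1}\big((1-t)I+t\mathsf a^*\mathsf a\big).
$$
The operator $Y_t$ is invertible and skew-adjoint. Thus $\mathsf W(\Phi_t)$ is not invertible at any zero of the continuous function
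$$
\varphi(t):=\operatorname{Pf}\big(\Theta^{-1}+(1-t)O^*Y_t^{-1}O\big)\big/\operatorname{Pf}(\Theta^{-1}).
$$
Clearly $\varphi(1)=1$. To compute $\varphi(0)$, we use
$$
\frac{\operatorname{Pf}(U^{-1}+F^{\rm T}V^{-1}F)}{\operatorname{Pf}(U^{-1})}=\frac{\operatorname{Pf}(V+FUF^{\rm T})}{\operatorname{Pf}V}
$$
for nonsingular antisymmetric $U,V$. The two sides are polynomials in $F$ with equal squares, and both equal $1$ at $F=0$. Since
$$
2\mho+(A+I)\Theta(A+I)^{\rm T}=(I-A)\Theta(I-A)^{\rm T},
$$
we obtain $\varphi(0)=2^{-n/2}\det(I-A)\,p(L)$. This is negative under (15). Hence some $\mathsf W(\Phi_t)$ is not invertible.

For this $t$, let $L':=\check T_tL=\check NL\check N^{-1}$ and $G_0:=\check N/(s+1)^2$. Then $G_0^{\pm1}$ are proper and stable, and
$$
\Phi_t=G_0^\sim\,(1-s^2)L'^{-1}\,G_0 .
$$
If $p(L')\neq0$, then $L'$ is an oscillator. By (1), the middle factor then equals $\Theta'G'^\sim\beta_1'G'\Theta'$, with primes referring to $L'$. By (16), $\mathsf W(\Phi_t)$ would be invertible. Consequently $p(L')=0$, and $L$ is fragile.

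**An example of (15).** Take
$$
A=\begin{bmatrix}-2&2\\-2&1\end{bmatrix}\otimes I_2,\qquad \Theta=\tfrac12I_2\otimes\mathbf J .
$$
Here $A$ is Hurwitz, $\mho=\operatorname{diag}(2,-1)\otimes\mathbf J$ and $p=-1/8$. A one-mode oscillator has $p=-1/\operatorname{Tr}A>0$, and $p$ is multiplicative under direct sums. This gives examples for all even $n\ge4$. The density of $\mathcal B$ in the set (15) follows from Theorem 3(c) and Lemma 3.

**A robust example.** With $\tau:=\operatorname{diag}(1,-1)$, take
$$
L=\bigoplus_{j=1}^{n/2}\Big(j(2-s^2)\mathbf J+3s\sqrt{n^2-j^2}\,\tau\Big)\in\mathcal P .
$$
The eigenvalues of $-L(i\lambda)^2$ are $9n^2\lambda^2+j^2(\lambda^2-1)(\lambda^2-4)$, each taken twice.

For any $L'\in\mathcal I(L)$, the Hermitian polynomial $-L'(i\lambda)^2-9n^2\lambda^2I$ therefore vanishes at $\lambda=\pm1,\pm2$. It must equal
$$
-(\lambda^2-1)(\lambda^2-4)K_2'^2 .
$$
Hence $K_2'^2$ commutes with $L'$. Its two-dimensional eigenspaces split $L'$ orthogonally into blocks which depend continuously on $L'$. Throughout $\mathcal T(L)$, each block has $k_0k_2>0$, so $p(L')\ne0$ by the one-mode calculation. Thus $L$ is a robust oscillator. ∎

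Weighting the system variables does not change (15), since it applies the same congruence to $\Theta$ and $\mho$. Suppose $m=n$, $\Theta=J/2$ and $B=2\Theta M^{\rm T}$, with $M$ the system-field coupling matrix. Then (15) is simply $\det M<0$. Such an OQHO is fragile for every positive definite weighting of the cost.

## 6. Small divisors in the classical Gaussian representation

The numbers $p_r$ act as divisors in the series (5). The factorials absorb exponentially small divisors, but not those in (14). We write $\mathbf M$ for the classical expectation.

**Theorem 5.** *Suppose the recursion does not break down, and consider (5) at a fixed time.*

*(a) Under (13), the series converges absolutely, almost surely and in $L^1$, for every $\theta>0$. This applies to every robust oscillator and to almost every oscillator.*

*(b) If (14) holds and $S\succ0$, then the series diverges almost surely for every $\theta>0$. This remains true if its terms are grouped in consecutive pairs, as in [1].* □

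*Proof.* Below, $C>1$ denotes constants independent of $r$. Put $x_r:=\sigma_rz_{2r}$ and $y_r:=\sigma_rz_{2r+1}$. Theorem 1 and (11) give, in transfer function notation,
$$
x_{r+1}=N_{(r)}^{-1}x_r,\qquad y_r=Z_rx_r, \tag{17}
$$
and
$$
q_{2r}=|x_r|^2,\qquad q_{2r+1}=-i\,y_r^*\Theta_r^{-1}\mho\Theta_r^{-1}y_r .
$$
The matrix $N_{(r)}(i\lambda)^{-1}$ has the same singular values as $\Psi(i\lambda)$. By compactness of $\mathcal I(L)$, the norms $\|Z_r\|_\infty$ and $\|\Theta_r\|$ are bounded. The singular values of $\Theta_r$ occur in pairs, so (8) gives $\|\Theta_r^{-1}\|\le C/|p_r|$. Consequently,
$$
\mathbf Mq_{2r}\le C^{r+1},\qquad \mathbf M|q_{2r+1}|\le C^{r+1}p_r^{-2}.
$$
This proves (a). It also shows that the even terms of (5) are summable almost surely without any condition on $p_r$.

For (b), introduce the Gramians of $Z_r$. By (2) and (3), for $r\ge1$,
$$
\Gamma_r:=\mathcal L_{A_r}(\Theta_r\Theta_r^{\rm T})=\pm\sigma_r\gamma_{2r+1}\sigma_r^{\rm T},\qquad
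\Gamma_r^{o}:=\mathcal L_{A_r^{\rm T}}(I)=\pm\sigma_r^{-\rm T}\gamma_{2r-1}^{-1}\sigma_r^{-1}.
$$
Put $d_r:=|\det\alpha_{2r+2}|$. From $\alpha_{2r+2}=\gamma_{2r+1}\beta_{2r+1}$, $\alpha_{2r}=U_{2r}\gamma_{2r-1}^{-1}$ and (8),
$$
d_r=\det(\Gamma_r\Theta_r^{-1}\mho\Theta_r^{-1}),\qquad d_{r-1}=\det\mho\,\det\Gamma_r^o .
$$
The determinant of $\Gamma_r\Gamma_r^o$ is the product of the squares of the $n$ Hankel singular values of $Z_r$. This product is a positive continuous function on $\mathcal P$, so it is bounded below on $\mathcal I(L)$. Hence
$$
d_{r-1}d_r=\det(\Gamma_r\Gamma_r^o)\,p_r^{-4}\ge C^{-1}p_r^{-4}. \tag{18}
$$

Since $S\succ0$, the spectral density of $x_r$ is at least $C^{-r-1}I$ for $|\lambda|\le1$. For every $u\in\mathbb C^n$, the row $u^*Z_r$ is strictly proper with denominator $\det(sI-A)$. On this fixed finite-dimensional space, the $L^2$ norms over $|\lambda|\le1$ and over $\mathbb R$ are equivalent. Thus
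$$
\mathbf M(y_ry_r^*)\succeq C^{-r-1}\Gamma_r .
$$
The spectral radius $\mu_r$ of $\mathbf M(y_ry_r^*)\Theta_r^{-1}\mho\Theta_r^{-1}$ is therefore at least $C^{-r-1}d_r^{1/n}$. By (14) and (18), $\mu_r\ge e^{r^2/n}$ along an infinite sequence of indices.

The vector $y_r$ is circular Gaussian. Hence $q_{2r+1}$ is a real linear combination of independent unit exponential variables, with one coefficient of modulus $\mu_r$. Its density is bounded by $1/\mu_r$. Along our sequence,
$$
\mathbf P\big(|q_{2r+1}|\le e^{r^2/(2n)}\big)\le2e^{-r^2/(2n)} .
$$
By the Borel–Cantelli lemma, the odd terms of (5) are almost surely unbounded for every $\theta>0$. Since the even terms tend to zero, (b) follows. ∎

Every pair $(A,\Theta)$ has a realisation with $S\succ0$: additional loss and gain channels of equal strength add a positive multiple of $I$ to $BB^{\rm T}$ without changing $\mho$. Theorems 3–5 thus give, for every even $n\ge4$, physical OQHOs for which all the $\gamma_j$ are nonsingular but (5) diverges.

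The divergence can be isolated. Since $\dot y_r=A_ry_r+\Theta_rx_r$,
$$
q_{2r+1}=2\operatorname{Im}(y_r^*x_r)+i\frac{\mathrm d}{\mathrm dt}\big(y_r^*\Theta_r^{-1}y_r\big).
$$
The small divisor occurs only in the total derivative. Lemma 2 defines the cascade (17) for every oscillator, including those in $\mathcal B$. If the derivatives are omitted, the exponential bounds on $\mathbf M|x_r|^2$ and $\mathbf M|y_r|^2$ make the resulting series converge in $L^1$ for every oscillator and every $\theta$.

## 7. An exactly solvable example: the parametric amplifier

Consider a resonant nondegenerate parametric amplifier with unit damping of both modes and pump strength $0<\chi<1$. In the position and momentum variables $(\mathsf q_1,\mathsf p_1,\mathsf q_2,-\mathsf p_2)$,
$$
A=a\otimes I_2,\qquad a:=\begin{bmatrix}-1&\chi\\ \chi&-1\end{bmatrix},\qquad \Theta=\tfrac12\tau\otimes\mathbf J,\qquad \mho=2\Theta ,
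$$
where $\tau=\operatorname{diag}(1,-1)$. Give the modes the weights $1\pm\varepsilon$ in the cost, with $0<\varepsilon<1$. Up to congruence, the recursion for the weighted oscillator is (2) with $\beta_0=(I_2+\varepsilon\tau)\otimes I_2$.

We use the Jacobi elliptic functions of modulus $\kappa$ and quarter period $\mathbf K$, and define $h$ by
$$
\kappa^2:=\frac{1-\chi^2}{1-\varepsilon^2\chi^2},\qquad \operatorname{sn}h=\varepsilon,\qquad 0<h<\mathbf K .
$$

**Theorem 6.** *Up to and including the first breakdown, if there is one,*
$$
p_r=\frac1{4\operatorname{dn}^2(2rh)}\left(1-\frac{\operatorname{sn}^2(2rh)}{1-\varepsilon^2\chi^2}\right). \tag{19}
$$
*Breakdown occurs if and only if $h/\mathbf K$ is a ratio of odd integers. If $b$ is its denominator in lowest terms, the first singular matrix is $\gamma_{b-1}$. For every fixed $\varepsilon\in(0,1)$, the pump strengths causing breakdown form a countable dense subset of $(0,1)$.* □

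*Proof.* Put $\nu:=\sqrt{1-\chi^2}$ and $D:=(-2a)^{-1/2}$. The definitions give $\nu=\kappa\operatorname{cn}h/\operatorname{dn}h$ and $\det D=1/(2\nu)$.

For $u=xI+y\tau$, write $\widehat u:=xI+\nu y\tau$. Since $\mathcal L_a(I)=D^2$ and $\mathcal L_a(\tau)=\tau/2=\nu D\tau D$, we have
$$
\mathcal L_a(u)=D\widehat uD . \tag{20}
$$
Define
$$
u_j:=\begin{cases}\kappa\operatorname{sn}(jh)I+\tau,&j\text{ even},\\ I+\operatorname{sn}(jh)\tau,&j\text{ odd}.\end{cases}
$$
For $t=\operatorname{sn}(jh)$ and $t_\pm=\operatorname{sn}((j\pm1)h)$, the addition formulas read
$$
t_++t_-=\frac{2t\operatorname{cn}h\operatorname{dn}h}{1-\kappa^2\varepsilon^2t^2},\qquad t_+t_-=\frac{t^2-\varepsilon^2}{1-\kappa^2\varepsilon^2t^2}.
$$
They give
$$
(1-\kappa^2\varepsilon^2t^2)\,u_{j+1}u_{j-1}=
\begin{cases}(t\operatorname{dn}h\,I+\operatorname{cn}h\,\tau)^2,&j\text{ even},\\ (\operatorname{dn}h\,I+\kappa t\operatorname{cn}h\,\tau)^2,&j\text{ odd}.\end{cases}
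$$
In both cases, $u_{j+1}u_{j-1}\propto\widehat u_j^{\,2}$, where $\propto$ denotes equality up to a nonzero scalar.

We claim that, until breakdown, the $u_j$ are nonsingular and
$$
U_j\propto D^{j-1}u_jD^{j-1}\otimes\mathbf J^{j+1},\quad
\gamma_j\propto D^j\widehat u_jD^j\otimes\mathbf J^{j+1},\quad
\beta_j\propto D^{-j}u_{j-1}^{-1}D^{-j}\otimes\mathbf J^j .
$$
This holds at $j=0$. If $\gamma_j$ is nonsingular, the product identity gives the formula for $U_{j+1}$ and the nonsingularity of $u_{j+1}$. Since $D$ commutes with $a$, (20) gives the formula for $\gamma_{j+1}$. The formula for $\beta_{j+1}$ follows from (3) and (20), because $u\mapsto\widehat u$ commutes with taking the adjugate.

For symmetric $Y$ of order two, $\operatorname{Pf}(Y\otimes\mathbf J)=\det Y$. Hence (8) yields
$$
p_r=(\det D)^2\det\widehat u_{2r}/\det u_{2r},
$$
which is (19).

Now $1-\varepsilon^2\chi^2=\operatorname{sn}^2(\mathbf K-h)$. Thus (19) vanishes exactly when $(2r+1)h$ or $(2r-1)h$ is an odd multiple of $\mathbf K$. This proves the criterion and identifies the first singular matrix.

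Finally,
$$
\frac h{\mathbf K}=\int_0^{\arcsin\varepsilon}\frac{\mathrm d\phi}{\sqrt{1-\kappa^2\sin^2\phi}}\ \Big/\int_0^{\pi/2}\frac{\mathrm d\phi}{\sqrt{1-\kappa^2\sin^2\phi}} .
$$
The ratio of the integrands for a larger and a smaller modulus is strictly increasing in $\phi$. Hence $h/\mathbf K$ is strictly decreasing in $\kappa$. As $\chi$ runs from $0$ to $1$, it therefore increases continuously and strictly from $0$ to $(2/\pi)\arcsin\varepsilon$. Ratios of odd integers are dense in this interval. ∎

For instance, take $\chi=1/2$ and weights in the ratio $5:1$, so that $\varepsilon=2/3$. Solving the first two ALEs directly gives
$$
\gamma_1\propto\begin{bmatrix}3&1\\1&1\end{bmatrix}\otimes I_2,\qquad
\gamma_2\propto\begin{bmatrix}4&2\\2&1\end{bmatrix}\otimes\mathbf J .
$$
The recursion stops at $\gamma_2$, in agreement with $h/\mathbf K=1/3$. Since $\mathcal F$ is closed in $\mathcal O$, every amplifier in Theorem 6 is fragile. All of them have $p_0=1/4$, so the sufficient condition (15) is not necessary.

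## 8. Conclusion

For generic multimode oscillators, the Lyapunov recursion for the QEF rate is governed by a translation on a torus. Its nonsingularity assumption is stable under perturbation exactly when that torus avoids the zeros of a Pfaffian. Both alternatives occupy open sets, although the assumption itself holds almost everywhere. The same Pfaffian produces small divisors which can destroy the associated Gaussian series even when every ALE has a nonsingular solution.

For nongeneric oscillators, we have proved that robustness is sufficient for stability of the assumption, but not that it is necessary. It also remains to find explicit inequalities describing the semialgebraic set $\mathcal R$.

## References

[1] I. G. Vladimirov, I. R. Petersen, State-space computation of quadratic-exponential functional rates for linear quantum stochastic systems, arXiv:2201.10492.

[2] I. G. Vladimirov, I. R. Petersen, M. R. James, Multi-point Gaussian states, quadratic-exponential cost functionals, and large deviations estimates for linear quantum stochastic systems, arXiv:1707.09302.

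[3] I. G. Vladimirov, I. R. Petersen, M. R. James, Quadratic-exponential functionals of Gaussian quantum processes, arXiv:2103.09279.

[4] I. G. Vladimirov, I. R. Petersen, Quadratic-exponential coherent feedback control of linear quantum stochastic systems, arXiv:2308.03918.

[5] J. Moser, A. P. Veselov, Discrete versions of some classical integrable systems and factorization of matrix polynomials, Commun. Math. Phys. 139 (1991) 217–243.

[6] P. Deift, L.-C. Li, C. Tomei, Loop groups, discrete versions of some classical integrable systems, and rank 2 extensions, Mem. Amer. Math. Soc. 100 (1992), no. 479.

[7] A. Borodin, M. Duits, Biased $2\times2$ periodic Aztec diamond and an elliptic curve, arXiv:2203.11885.

[8] T. Berggren, A. Borodin, Geometry of the doubly periodic Aztec dimer model, arXiv:2306.07482.

[9] A. Beauville, Jacobiennes des courbes spectrales et systèmes hamiltoniens complètement intégrables, Acta Math. 164 (1990) 211–235.

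[10] R. Donagi, The tetragonal construction, Bull. Amer. Math. Soc. 4 (1981) 181–185.

[11] A. L. Carey, J. Phillips, H. Schulz-Baldes, Spectral flow for skew-adjoint Fredholm operators, J. Spectr. Theory 9 (2019) 137–170.

[12] M. R. James, H. I. Nurdin, I. R. Petersen, $H^\infty$ control of linear quantum stochastic systems, IEEE Trans. Automat. Control 53 (2008) 1787–1803.

[13] D. C. Youla, On the factorization of rational matrices, IRE Trans. Inform. Theory 7 (1961) 172–189.

[14] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.
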